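# Stable Model Projection: The Effect of Model Error, with Applications to Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model projection replaces a probabilistic classifier by the nearest member, in f-divergence, of a convex set of fair classifiers. In practice the reference classifier is an estimate, and the effect of its error was left open when the method was introduced. We determine this effect uniformly over input distributions and constraint sets, for smooth strictly convex f with $f'(0^+)=-\infty$. The worst-case ratio of excess divergence to the excess log-loss of the estimate is exactly $M_f=\sup_t t^2f''(t)$. The predictions are unstable for every such f: an arbitrarily small error can change a constant fraction of them. On sets containing the uniform classifier, arbitrarily accurate approximate projections that are uniformly Lipschitz in Hellinger distance exist if and only if $f'(\infty)<\infty$. This excludes the KL-divergence. When $M_f<\infty$, as for cross-entropy, we give a convex program for $c$ classes that is optimal up to a factor $1+\eta$ and an additive $\delta$, and that amplifies squared Hellinger error by $O_f(\eta^{-1}\log(c/\delta))$. For small $\eta$ and $\delta\le\eta^3$, no method improves this order, even for statistical parity with a small tolerance and logarithmically many groups. The program also tolerates errors in the model that defines the fairness constraints.**

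## I. Introduction

Information projection [1] selects the distribution in a convex set that is nearest to a reference distribution. Alghamdi, Asoodeh, Wang, Calmon, Wei, and Ramamurthy [2] extended it to conditional distributions and general f-divergences, under the name *model projection*. They showed that the nearest fair classifier is a tilt of the reference classifier. Their framework includes corrections based on the KL-divergence [3] and on cross-entropy [4], and it underlies the FairProjection algorithm [5].

The appeal of this theory is that it reduces fair learning to ordinary prediction. One estimates the law of the label and the group given the features, and then projects. Such a reduction is useful only if a good estimate leads to a good projection. The finite-sample analysis in [2] treats the conditional law as known, and Section IV of that paper leaves the effect of estimating it as an open question.

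The question has two parts. The first is whether the projected estimate has nearly optimal loss. The second is whether it treats individuals as the projected true model would. If it does not, two equally accurate training runs can lead to different decisions for many people. Long, Hsu, Alghamdi, and Calmon [6] showed that fairness interventions can aggravate this kind of arbitrariness.

We answer both parts. The loss is governed by one constant, which is finite for cross-entropy and infinite for the KL-divergence (Theorem 1). The predictions of every exact projection in the family of [2] are unstable (Theorem 2). Our main result identifies the best stability that *any* nearly optimal method can offer. For cross-entropy and the other divergences with a finite constant, the optimal amplification of model error is of order

$$\frac1\eta\log\frac c\delta .$$

Here $c$ is the number of classes, $\eta$ is a small relative loss of optimality, and $\delta\le\eta^3$ is an additive one (Theorems 3 and 4). The upper bound does not involve the input space, the number of constraints, a Slater margin, or the smallest score. It is attained by adding to the objective a small term that is not an f-divergence.

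Earlier work on estimated models mostly concerns risk and constraint violation. Wei et al. [4] and Nabi et al. [7] prove consistency of plug-in corrections. Xian and Zhao [8] give first-order sensitivity bounds for linear risks, and Hou and Zhang [9] give minimax excess risks for binary classification. Concerning the projection map itself, Geenens et al. [10] prove differentiability on finite alphabets, which is a local property. Barber and Samworth [11] prove local Hölder continuity of the log-concave projection. Huang and Vishnoi [12] stabilize fair kernel classifiers against changes in the sample, and Epasto et al. [13] study trade-offs between approximation and smoothness for soft-max functions. We know of no earlier bound on the predictions of a nearly optimal f-divergence projection that is uniform over reference models and constraint sets.

We use several known ideas. For cross-entropy, the inequality in Theorem 1 is the four-point property of Csiszár and Tusnády [14]. Our added term is modeled on the density power divergence [15], with an exponent chosen as in $\ell_p$ mirror descent [16]. The lower bound ends with Assouad's hypercube argument [17].

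All proofs are in the Appendix.

**Notation.** Fix $X\sim P_X$ and $c\ge2$. Let $\mathcal M$ be the set of measurable maps $\mathbf h:\mathcal X\to\mathbf\Delta_c$, identified almost everywhere. Let $\mathcal M_+$ consist of those whose entries are bounded away from zero, and let $\mathbf u$ be the uniform classifier. Scalar functions act entrywise, and $\int F\triangleq\mathbb E\sum_{j\in[c]}F_j(X)$. We write

$$D_{\mathsf{kl}}(\mathbf y\|\mathbf z)\triangleq\int\mathbf y\log\frac{\mathbf y}{\mathbf z},\qquad H^2(\mathbf y,\mathbf z)\triangleq\int(\sqrt{\mathbf y}-\sqrt{\mathbf z})^2,\qquad \mathsf{TV}(\mathbf y,\mathbf z)\triangleq\frac12\int|\mathbf y-\mathbf z|.$$

Recall that $\mathsf{TV}^2\le H^2\le D_{\mathsf{kl}}$. Also, $\mathsf{TV}$ is the least probability, over all couplings, that two classifiers predict differently on the same input.

## II. Stable Projection Formulation

### A. Model Projection

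A *constraint set* is a convex, $L^1$-closed set $\mathcal F\subset\mathcal M$ that meets $\mathcal M_+$. For $\mathbf y\in\mathcal M_+$, put

$$D_f(\mathbf h\|\mathbf y)\triangleq\int\mathbf y\,f(\mathbf h/\mathbf y),\qquad D_f(\mathcal F\|\mathbf y)\triangleq\inf_{\mathbf h\in\mathcal F}D_f(\mathbf h\|\mathbf y),$$

with $f(0)=f(0^+)$. The minimizer is the *model projection* $\Pi_{\mathcal F}\mathbf y$. Unlike [2], we do not require classifiers to be continuous.

Our running example is statistical parity with tolerance $\alpha$. For a group attribute $S$ and a prediction $\widehat Y\sim\mathbf h(X)$, it requires

$$\big|\Pr(\widehat Y=j\mid S=s)-\Pr(\widehat Y=j)\big|\le\alpha\Pr(\widehat Y=j)\quad\text{for all }s,j. \tag{1}$$

### B. Stability: Problem Setup

**Definition 1.** An *$(\eta,\delta)$-projection* onto $\mathcal F$ is any map $T:\mathcal M_+\to\mathcal F$ such that

$$D_f(T\mathbf y\|\mathbf y)\le(1+\eta)D_f(\mathcal F\|\mathbf y)+\delta\quad\text{for all }\mathbf y .$$

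Its *amplification* is

$$A(T)\triangleq\sup_{\mathbf y\ne\mathbf y'}\frac{H^2(T\mathbf y,T\mathbf y')}{H^2(\mathbf y,\mathbf y')}.$$

Let $A_f^*(c,\eta,\delta)$ be the supremum of $\inf_TA(T)$ over all input distributions and all constraint sets containing $\mathbf u$, where $T$ ranges over $(\eta,\delta)$-projections.

The map $T$ may depend on $\mathcal F$ and $P_X$ in any way. It need not be a tilt or be efficiently computable.

### C. Errors in the Constraints

Fairness constraints are themselves computed from an estimated model, so we also compare constraint sets.

**Definition 2.** Two constraint sets are *$\tau$-close* if, for every $\mathbf g$ in either one, there is a $\mathbf b\in\mathcal M$ such that $(\mathbf g+\tau\mathbf b)/(1+\tau)$ lies in the other.

## III. Stable Projection Theory

We use the class of divergences in [2]. The normalization $f'(1)=0$ is free, since adding a multiple of $t-1$ to $f$ does not change $D_f$.

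**Assumption I:** The function $f:(0,\infty)\to\mathbb R$ is twice continuously differentiable, $f''>0$, $f(1)=f'(1)=0$, and $f'(0^+)=-\infty$.

This assumption is in force throughout. Define

$$M_f\triangleq\sup_{t>0}t^2f''(t),\qquad\kappa_f\triangleq\inf_{t\ne1}\frac{f(t)}{(\sqrt t-1)^2}.$$

The last ratio is positive and continuous, with positive (possibly infinite) limits at $0$, $1$, and $\infty$. Hence $0<\kappa_f\le f'(\infty)\le M_f$ and $D_f\ge\kappa_fH^2$. For cross-entropy, $f(t)=t-1-\log t$, we have $D_f(\mathbf h\|\mathbf y)=D_{\mathsf{kl}}(\mathbf y\|\mathbf h)$ and $\kappa_f=M_f=1$.

We first consider the exact projection of an estimate $\widehat{\mathbf y}$ of the true model $\mathbf y$. The quantity $D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y})$ is the excess log-loss of the estimate.

**Theorem 1.** *If $M_f<\infty$, then for every constraint set $\mathcal F$ and all $\mathbf y,\widehat{\mathbf y}\in\mathcal M_+$,*

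$$D_f(\Pi_{\mathcal F}\widehat{\mathbf y}\,\|\,\mathbf y)\le D_f(\mathcal F\|\mathbf y)+M_f\,D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y}).$$

*No smaller constant is valid, even with one input and three classes. If $M_f=\infty$, no finite constant is valid.*

The predictions behave much worse than the loss.

**Theorem 2.** *Fix $\alpha\in[0,1)$. There is a set $\mathcal F$ of the form (1), with four inputs, four classes, and two groups, such that the following hold for every $\epsilon>0$.*

*(a) There are $\mathbf y,\mathbf y'\in\mathcal M_+$ with $D_{\mathsf{kl}}(\mathbf y\|\mathbf y')\le\epsilon$ and $\mathsf{TV}(\Pi_{\mathcal F}\mathbf y,\Pi_{\mathcal F}\mathbf y')\ge\frac{1-\alpha}2-\epsilon$.*

*(b) Suppose $f'(\infty)=\infty$, and let $T$ be an $(\eta,\delta)$-projection for any finite $\eta,\delta$. There are $\mathbf y,\mathbf y'\in\mathcal M_+$ with $H^2(\mathbf y,\mathbf y')\le\epsilon$ and $\mathsf{TV}(T\mathbf y,T\mathbf y')\ge\frac{1-\alpha}2-\epsilon$.*

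The cause is that a constraint can force probability onto classes with very small scores. An f-divergence divides this probability according to the ratios of those scores, and an accurate model need not estimate these ratios well.

We therefore add a term that makes this division without relying on small scores. Fix $\eta,\rho\in(0,\frac12]$ and let $\beta\triangleq1/(2\log(c/\rho))$. For scalars $h,z>0$, define

$$\sigma(h,z)\triangleq\frac{h-z}{(h+z)^{1-\beta}}+\log\frac{2h}{h+z},\qquad R(h,z)\triangleq\int_z^h\sigma(t,z)\,dt .$$

**Definition 3.** The *stabilized projection* of $\mathbf y$ onto $\mathcal F$ is

$$\Pi^{\mathsf{st}}_{\mathcal F}\mathbf y\triangleq\operatorname*{argmin}_{\mathbf h\in\mathcal F}\ D_f(\mathbf h\|\mathbf z)+\nu\int R(\mathbf h,\mathbf z), \tag{2}$$

where $\mathbf z\triangleq(1-\rho)\mathbf y+\rho\mathbf u$ and $\nu\triangleq\eta\kappa_f/10$.

**Theorem 3.** *Suppose $M_f<\infty$. The program (2) is convex and has a unique solution. Let $\mathcal F$ and $\widehat{\mathcal F}$ be $\tau$-close constraint sets, let $\mathbf y,\widehat{\mathbf y}\in\mathcal M_+$, and put $\mathbf h=\Pi^{\mathsf{st}}_{\mathcal F}\mathbf y$ and $\widehat{\mathbf h}=\Pi^{\mathsf{st}}_{\widehat{\mathcal F}}\widehat{\mathbf y}$. Then*

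$$D_f(\widehat{\mathbf h}\|\mathbf y)\le(1+\eta)\Big[D_f(\mathcal F\|\mathbf y)+M_fD_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y})+2M_f\rho\Big]+4M_f\tau \tag{3}$$

*and*

$$H^2(\mathbf h,\widehat{\mathbf h})\le\frac{D_{\mathsf{kl}}(\mathbf h\|\widehat{\mathbf h})+D_{\mathsf{kl}}(\widehat{\mathbf h}\|\mathbf h)}4\le\frac{20M_f}{\kappa_f}\cdot\frac{\log(c/\rho)}\eta\Big(H^2(\mathbf y,\widehat{\mathbf y})+4\tau\Big). \tag{4}$$

*In particular, $\Pi^{\mathsf{st}}_{\mathcal F}$ is an $(\eta,3M_f\rho)$-projection.*

**Remark 1.** The stabilized projection is still a post-processing with a finite-dimensional dual. Suppose $\mathcal F=\{\mathbf h:\mathbb E[\mathbf h(X)^T\mathbf G(X)]\le\mathbf 0\}$, with $\mathbf G$ bounded and some member of $\mathcal M_+$ strictly feasible. Lagrange duality [18, §8.6] gives a $\boldsymbol\lambda^*\ge\mathbf 0$ such that the solution minimizes the Lagrangian over $\mathcal M$. Minimizing at each $x$ yields

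$$f'\big(\mathbf h_j(x)/\mathbf z_j(x)\big)+\nu\,\sigma\big(\mathbf h_j(x),\mathbf z_j(x)\big)=\mu(x)-(\mathbf G(x)\boldsymbol\lambda^*)_j,$$

where $\mu(x)$ normalizes $\mathbf h(x)$. With $\nu=0$ and $\mathbf z=\mathbf y$, this is the tilt of [2].

Neither the logarithm nor the factor $1/\eta$ in (4) can be avoided.

**Theorem 4.** *Suppose $f'(\infty)<\infty$. There are $\eta_f,b_f>0$, depending only on $f$, with the following property. Let $c\ge2$, $0<\eta\le\eta_f$, $0<\delta\le\eta^3$, and $0\le\alpha\le\eta/\log_2(c/\delta)$. There is a set of the form (1), with finitely many inputs and at most $2\log_2(c/\delta)+2$ groups, such that every $(\eta,\delta)$-projection $T$ onto it satisfies*

$$A(T)\ge\frac{b_f}\eta\log\frac c\delta .$$

These results classify the divergences of Assumption I.

**Corollary 1.**

*(a) The quantity $A_f^*(c,\eta,\delta)$ is finite for all $c\ge2$ and $\eta,\delta>0$ if and only if $f'(\infty)<\infty$.*

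*(b) If $M_f<\infty$, then $A_f^*(c,\eta,\delta)=\Theta_f(\eta^{-1}\log(c/\delta))$ for $\eta\le\eta_f$ and $0<\delta\le\eta^3$.*

*(c) If $f'(\infty)$ and $f(0^+)$ are finite, then $A_f^*(c,\eta,\delta)=\Theta_{f,\eta}(\log(c/\delta))$ in the same range.*

| Divergence | $M_f$ | Optimal amplification |
|---|---|---|
| Cross-entropy, Jensen–Shannon | finite | $\Theta(\eta^{-1}\log(c/\delta))$ |
| Squared Hellinger | $\infty$ | $\Theta_\eta(\log(c/\delta))$ |
| KL-divergence | $\infty$ | $\infty$, already for $c=4$ |

Table 1: Response to model error, for small $\eta$ and $\delta\le\eta^3$.

**Remark 2.** Keeping the scores away from zero is not a substitute for (2). Take $\zeta=\frac14$ in the proof of Theorem 2. The exact projection then amplifies error by at least a constant times the reciprocal of the smallest score. The dependence on $1/\rho$ in (4) is logarithmic.

## IV. Application to Fair Machine Learning

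We now let both the reference model and the constraints come from an estimate $\widehat P_{Y,S|X}$ of $P_{Y,S|X}$. The law $P_X$ is held fixed. Hats denote quantities computed from $P_X\widehat P_{Y,S|X}$, and $\mathbf y,\widehat{\mathbf y}\in\mathcal M_+$ are the two label models.

### A. Fairness Criteria

For an event $A$ determined by $(Y,S)$, put $r_A(x)\triangleq P(A\mid X=x)/P(A)$. Statistical parity and equalized odds, as defined in [2], both have the form

$$\big|\mathbb E[(r_A-r_{A'})\mathbf h_j]\big|\le\alpha\,\mathbb E[r_{A'}\mathbf h_j],\qquad j\in[c]. \tag{5}$$

For statistical parity, $A=\{S=s\}$ and $A'$ is the sure event. For equalized odds, $A=\{S=s,Y=i\}$ and $A'=\{Y=i\}$. We assume that all these events have probability at least $\pi>0$ under both laws. Define

$$\gamma\triangleq\mathbb E\max_A|r_A(X)-\widehat r_A(X)|,$$

where the maximum runs over all events appearing in (5).

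**Lemma 1.** *For $\alpha\in(0,1]$, the true and estimated sets defined by (5) are $(3\gamma/\alpha)$-close. If $\widehat P_{Y,S|X}$ has excess log-loss $\varepsilon$, then $\gamma\le\sqrt{2\varepsilon}/\pi^2$.*

### B. Discrimination Correction from an Estimated Model

Theorem 3 and Lemma 1 immediately control fairness, loss, and individual predictions together.

**Corollary 2.** *Use cross-entropy, and either criterion in (5) with $\alpha\in(0,1]$. Let $\mathbf h$ and $\widehat{\mathbf h}$ be the stabilized projections computed from the true and estimated models. Then $\widehat{\mathbf h}$ is within total variation $3\gamma/\alpha$ of the true fair set $\mathcal F$, and*

$$D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf h})\le(1+\eta)\Big[\min_{\mathbf g\in\mathcal F}D_{\mathsf{kl}}(\mathbf y\|\mathbf g)+D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y})+2\rho\Big]+\frac{12\gamma}\alpha,$$

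$$H^2(\mathbf h,\widehat{\mathbf h})\le\frac{20\log(c/\rho)}\eta\Big(D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y})+\frac{12\gamma}\alpha\Big).$$

### C. The Role of the Group Model

In these bounds, error in the reference model contributes a term of order $\varepsilon$, while error in the constraints contributes a term of order $\sqrt\varepsilon/\alpha$. The larger term is unavoidable when $\delta$ is small.

**Proposition 1.** *Let $0<\gamma\le\alpha\le\frac14$ and $\delta\le\kappa_f\gamma/(64\alpha)$. There are true and estimated models for statistical parity, with two classes and two groups, that have $\widehat{\mathbf y}=\mathbf y$, discrepancy $\gamma$, and $\varepsilon\le2\gamma^2$, and for which*

$$H^2(T\mathbf y,\widehat{\mathbf h})\ge\frac\gamma{16\alpha}$$

*for every $(\eta,\delta)$-projection $T$ onto $\mathcal F$ and every $\widehat{\mathbf h}\in\widehat{\mathcal F}$.*

This matches the constraint term in the stability bound only up to the factor $\eta^{-1}\log(c/\rho)$. We also do not determine whether the logarithm in Theorem 4 persists when the number of groups is bounded.

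## Appendix

We first prove three scalar inequalities and an optimality condition. Theorems 1 and 3 follow from these. We then give the lower bounds and the remaining proofs.

### A. Notation and Scalar Inequalities

Write $M=M_f$ and $\kappa=\kappa_f$, and assume in this subsection that $M<\infty$. The derivative in $h$ of the integrand in (2) is

$$\Gamma(h,z)\triangleq f'(h/z)+\nu\,\sigma(h,z).$$

Note that $\nu\le M/20$ and $\beta\le\frac12$. For $h\in[0,1]$ and $z\in[\rho/c,1]$, put $m=h+z$. The choice of $\beta$ gives

$$\tfrac12\le e^{-1/2}\le m^\beta\le\sqrt2 . \tag{6}$$

Let $\sigma_1=m^{\beta-1}(h-z)$ and $\sigma_2=\log(2h/m)$ be the two parts of $\sigma$. Differentiation gives

$$\partial_h\sigma_1=\beta m^{\beta-1}+2(1-\beta)zm^{\beta-2},\quad|\partial_z\sigma_1|\le2m^{\beta-1},\quad\partial_h\sigma_2=\frac z{hm},\quad\partial_z\sigma_2=-\frac1m. \tag{7}$$

In particular, $R(\cdot,z)$ is convex.

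**Lemma 2.** *In this range, $0\le R(h,z)\le5(\sqrt h-\sqrt z)^2$. If $h>0$, then also $-2Mz/h\le\Gamma(h,z)\le2M$.*

*Proof.* Both $\sigma_1$ and $\sigma_2$ increase in $h$ and vanish at $h=z$, so $R\ge0$. The contribution of $\sigma_1$ to $R$ is at most $\sigma_1(h,z)(h-z)\le\sqrt2(h-z)^2/m$. The contribution of $\sigma_2$ equals

$$h\log\frac{2h}m+z\log\frac{2z}m\le\frac{(h-z)^2}m,$$

by $\log t\le t-1$. Finally, $(h-z)^2/m\le2(\sqrt h-\sqrt z)^2$.

Integrating $f''\le M/t^2$ from $1$ gives $-M/t\le f'(t)\le M$. By (6) and $\log(1+z/h)\le z/h$, we have $-3z/h\le\sigma\le3$. Since $3\nu\le M$, the bounds on $\Gamma$ follow. □

The next lemma is the source of stability.

**Lemma 3.** *For $h_0,h_1\in(0,1]$ and $z_0,z_1\in[\rho/c,1]$,*

$$(h_1-h_0)\big(\Gamma(h_1,z_1)-\Gamma(h_0,z_0)\big)\ge\frac{\nu\beta}2(h_1-h_0)\log\frac{h_1}{h_0}-2M(\sqrt{z_1}-\sqrt{z_0})^2 .$$

*Proof.* Join the two points by the path, indexed by $s\in[0,1]$, along which $h$ and $\sqrt z$ are affine in $s$. Then

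$$\dot h=h_1-h_0,\qquad \dot z^2/z=4(\sqrt{z_1}-\sqrt{z_0})^2,$$

and the left side of the claim equals $\int_0^1\dot h\,\dot\Gamma\,ds$. We bound the three parts of $\dot h\,\dot\Gamma$ by completing squares.

With $t=h/z$,

$$\dot h\,\frac d{ds}f'(t)=\frac{f''(t)}z(\dot h^2-t\dot h\dot z)\ge-\frac{t^2f''(t)}4\,\frac{\dot z^2}z\ge-\frac M4\,\frac{\dot z^2}z .$$

By (6), (7), and $2(1-\beta)\ge1$,

$$\dot h\dot\sigma_1\ge\beta m^{\beta-1}\dot h^2+m^\beta\Big(\frac{z\dot h^2}{m^2}-\frac{2|\dot h\dot z|}m\Big)\ge\frac\beta2\,\frac{\dot h^2}m-\frac32\,\frac{\dot z^2}z .$$

Also,

$$\dot h\dot\sigma_2=\frac{z\dot h^2}{hm}-\frac{\dot h\dot z}m\ge\frac{z\dot h^2}{2hm}-\frac h{2m}\,\frac{\dot z^2}z\ge\frac12\Big(\frac1h-\frac1m\Big)\dot h^2-\frac12\,\frac{\dot z^2}z .$$

Adding these with weights $1,\nu,\nu$ gives

$$\dot h\,\dot\Gamma\ge\frac{\nu\beta}2\,\frac{\dot h^2}h-\Big(\frac M4+2\nu\Big)\frac{\dot z^2}z .$$

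Integrate over $s$ and use $M+8\nu\le2M$. □

**Lemma 4.** *For $y,z,h>0$ and $g\ge0$,*

$$yf(h/y)\le yf(g/y)+f'(h/z)(h-g)+M\Big(y\log\frac yz-y+z\Big).$$

*Proof.* Let $t=h/z$ and $r=h/y$. Since $-M\log-f$ is convex,

$$f(r)\le f(t)+f'(t)(r-t)+M\Big(\frac rt-1-\log\frac rt\Big).$$

Convexity of $f$ gives $f(t)\le f(g/y)+f'(t)(t-g/y)$. Combine the two inequalities, multiply by $y$, and use $r/t=z/y$. □

### B. Existence and Optimality

The objectives defining $\Pi_{\mathcal F}$ and $\Pi^{\mathsf{st}}_{\mathcal F}$ have nonnegative, strictly convex integrands, and they are finite on $\mathcal F\cap\mathcal M_+$. By Fatou's lemma they are lower semicontinuous in $L^2$, hence weakly so. The set $\mathcal F$ is closed, bounded, and convex in $L^2$, hence weakly compact. Thus both minimizers exist and are unique. For $\Pi_{\mathcal F}$, this does not require $M<\infty$.

**Lemma 5.** *Suppose $M<\infty$, and let $\mathbf h$ solve (2). Then $\mathbf h>0$ almost everywhere. If $\mathbf g$ belongs to a set that is $\tau$-close to $\mathcal F$, then $\Gamma(\mathbf h,\mathbf z)(\mathbf h-\mathbf g)$ is integrable and*

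$$\int\Gamma(\mathbf h,\mathbf z)(\mathbf h-\mathbf g)\le4M\tau . \tag{8}$$

*The same holds with $\nu=0$ for $\mathbf h=\Pi_{\mathcal F}\mathbf z$, for any $\mathbf z\in\mathcal M_+$.*

*Proof.* In both cases $-2Mz/h\le\Gamma(h,z)\le2M$ and $\Gamma(0^+,z)=-\infty$.

First take $\mathbf g\in\mathcal F$, and let $\mathbf h_s=\mathbf h+s(\mathbf g-\mathbf h)$ for $0<s\le\frac12$. The difference quotient of the integrand between $\mathbf h$ and $\mathbf h_s$ has a nonnegative integral, by optimality. Where $\mathbf g\ne\mathbf h$, convexity bounds this quotient by

$$\Gamma(\mathbf h_s,\mathbf z)(\mathbf g-\mathbf h)\le4M,$$

because $\mathbf h_s\ge\mathbf h/2$. As $s\downarrow0$, the quotient decreases to $\Gamma(\mathbf h,\mathbf z)(\mathbf g-\mathbf h)$. Monotone convergence gives $\int\Gamma(\mathbf h,\mathbf z)(\mathbf g-\mathbf h)\ge0$. Choosing $\mathbf g\in\mathcal F\cap\mathcal M_+$ shows that $\mathbf h>0$ almost everywhere.

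For $\mathbf g$ in a $\tau$-close set, apply this inequality to $(\mathbf g+\tau\mathbf b)/(1+\tau)\in\mathcal F$. We obtain

$$\int\Gamma(\mathbf h,\mathbf z)(\mathbf g-\mathbf h)+\tau\int\Gamma(\mathbf h,\mathbf z)(\mathbf b-\mathbf h)\ge0 .$$

The two integrands are bounded above by $2M(\mathbf g+\mathbf z)$ and $2M(\mathbf b+\mathbf z)$. This justifies splitting the integral and shows that the second integral is at most $4M$. Integrability and (8) follow. □

For the stabilized projection, $\sigma$ already supplies $\Gamma(0^+,z)=-\infty$. So the proof of Theorem 3 does not use the condition $f'(0^+)=-\infty$. We use this fact in Appendix F.

### C. Proof of Theorems 1 and 3

*Stability.* Let $\mathbf z$ and $\widehat{\mathbf z}$ be obtained from $\mathbf y$ and $\widehat{\mathbf y}$ as in Definition 3. Apply (8) to each of $\mathbf h,\widehat{\mathbf h}$, with the other as $\mathbf g$, and add:

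$$\int(\mathbf h-\widehat{\mathbf h})\big(\Gamma(\mathbf h,\mathbf z)-\Gamma(\widehat{\mathbf h},\widehat{\mathbf z})\big)\le8M\tau .$$

By Lemma 3,

$$\frac{\nu\beta}2\int(\mathbf h-\widehat{\mathbf h})\log\frac{\mathbf h}{\widehat{\mathbf h}}\le2M\big(H^2(\mathbf z,\widehat{\mathbf z})+4\tau\big).$$

Here $\nu\beta/2=\eta\kappa/(40\log(c/\rho))$, and $H^2(\mathbf z,\widehat{\mathbf z})\le H^2(\mathbf y,\widehat{\mathbf y})$ by joint convexity. This is the second inequality in (4). The first follows from $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$.

*Accuracy.* Let $\mathbf g\in\mathcal F$. Since $R(\cdot,z)$ is convex and nonnegative, $\sigma(h,z)(g-h)\le R(g,z)$. Therefore

$$f'(h/z)(h-g)\le\Gamma(h,z)(h-g)+\nu R(g,z).$$

Insert this into Lemma 4 with $(h,z)=(\widehat{\mathbf h},\widehat{\mathbf z})$, and integrate using Lemmas 2 and 5:

$$D_f(\widehat{\mathbf h}\|\mathbf y)\le D_f(\mathbf g\|\mathbf y)+MD_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf z})+4M\tau+5\nu H^2(\mathbf g,\widehat{\mathbf z}). \tag{9}$$

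The last term is at most

$$\eta\kappa\big(H^2(\mathbf g,\mathbf y)+H^2(\mathbf y,\widehat{\mathbf z})\big)\le\eta D_f(\mathbf g\|\mathbf y)+\eta MD_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf z}).$$

Since $\widehat{\mathbf z}\ge(1-\rho)\widehat{\mathbf y}$, we have $D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf z})\le D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y})+2\rho$. Minimizing over $\mathbf g$ proves (3). Taking $\widehat{\mathbf y}=\mathbf y$ and $\tau=0$ completes the proof of Theorem 3.

*The exact projection.* The derivation of (9), with $\nu=\tau=0$ and $\widehat{\mathbf z}=\widehat{\mathbf y}$, gives the inequality of Theorem 1.

For sharpness, fix $t>0$ and $0<p<\frac12\min\{1,1/t\}$. Take one input, three classes, and

$$\mathcal F=\{\mathbf h:\mathbf h_1+\mathbf h_2=2tp\},\quad\widehat{\mathbf y}=(p,p,1-2p),\quad\mathbf y=(p(1+s),p(1-s),1-2p).$$

By Jensen's inequality, the projection of either model multiplies its first two entries by $t$. As $s\to0$, the excess divergence is therefore

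$$\sum_\pm p(1\pm s)f\Big(\frac t{1\pm s}\Big)-2pf(t)=p\,t^2f''(t)s^2+o(s^2),$$

whereas $D_{\mathsf{kl}}(\mathbf y\|\widehat{\mathbf y})=ps^2+o(s^2)$. Any valid constant is thus at least $t^2f''(t)$ for every $t$. □

### D. Proof of Theorem 2

Let $X=(x_1,x_2)$ be uniform on $\{0,1\}^2$, let $S=x_1$, and index the classes by $(j_1,j_2)\in\{0,1\}^2$. Define sets of input–class pairs by

$$E_1=\{j_1\ne x_1,\ j_2=x_2\},\qquad E_2=\{j_1\ne x_1,\ j_2\ne x_2\},\qquad E=E_1\cup E_2 .$$

Write $\mathbf h(E)=\int\mathbf h\mathbf 1_E$ and $q=(1-\alpha)/2$. By (1), every $\mathbf h\in\mathcal F$ satisfies

$$\mathbf h(E)=\tfrac12\Pr(\widehat Y_1=1\mid S=0)+\tfrac12\Pr(\widehat Y_1=0\mid S=1)\ge q. \tag{10}$$

For $0<\xi<q$ and $0<\zeta<\frac12$, let $\mathbf y$ equal $\xi(1-\zeta)$ on $E_1$, $\xi\zeta$ on $E_2$, and $(1-\xi)/2$ elsewhere. Obtain $\mathbf y'$ by exchanging $E_1$ and $E_2$. Then

$$H^2(\mathbf y,\mathbf y')\le2\xi,\qquad D_{\mathsf{kl}}(\mathbf y\|\mathbf y')\le\xi\log(1/\zeta).$$

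Jensen's inequality gives $D_f(\mathbf h\|\mathbf y)\ge\psi(\mathbf h(E))$, where

$$\psi(r)=\xi f(r/\xi)+(1-\xi)f\Big(\frac{1-r}{1-\xi}\Big)$$

is increasing on $[\xi,1]$. The value $\psi(q)$ is attained by the classifier equal to $q\mathbf y/\xi$ on $E$ and $(1-q)\mathbf y/(1-\xi)$ elsewhere. This classifier gives each class probability $\frac14$ overall and $(1\pm\alpha)/4$ within each group, so it is feasible. By (10), it is $\Pi_{\mathcal F}\mathbf y$.

The same reasoning applies to $\mathbf y'$. Hence $\mathsf{TV}(\Pi_{\mathcal F}\mathbf y,\Pi_{\mathcal F}\mathbf y')=q(1-2\zeta)$, and letting $\zeta=\xi\to0$ proves (a).

For (b), fix $\xi<\min\{q,\epsilon/2\}$ and let $\zeta\to0$. Put $\mathbf h=T\mathbf y$ and $\mathbf h'=T\mathbf y'$. Since $f\ge0$, Jensen's inequality gives

$$\xi\zeta\,f\Big(\frac{\mathbf h(E_2)}{\xi\zeta}\Big)\le D_f(\mathbf h\|\mathbf y)\le(1+\eta)\psi(q)+\delta .$$

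The right side does not depend on $\zeta$, and $f(t)/t\to\infty$. Therefore $\mathbf h(E_2)\to0$, and likewise $\mathbf h'(E_1)\to0$. By (10),

$$\mathsf{TV}(\mathbf h,\mathbf h')\ge\mathbf h(E_1)-\mathbf h'(E_1)\ge q-o(1).\qquad\square$$

### E. Proof of Theorem 4

The scores on one half of the population will faintly encode a vector $\theta\in\{\pm1\}^n$. Parity and near-optimality force the output to place probability on the other half, at inputs that reveal $\theta$. Flipping one coordinate of $\theta$ then barely changes the model but moves a constant fraction of this probability.

*Constants.* Let $B=f'(\infty)$, let $t\in(0,1)$ solve $f'(t)=-B$, and put $V=f(t)+Bt$. The function $r\mapsto f(r)+Br$ has its minimum $V$ at $t$. As with $\kappa_f$, there is a $\kappa'>0$ such that

$$f(r)+Br\ge V+\kappa'(\sqrt r-\sqrt t)^2\quad\text{for all }r\ge0. \tag{11}$$

Implied constants below depend only on $f$. Set

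$$J=c-1,\qquad p=\delta/\eta,\qquad n=\lfloor\log_2(\eta J/p)\rfloor,\qquad a=K\sqrt\eta .$$

The constant $K=K(f)$ is chosen later, and $\eta_f\le\frac14$ is then chosen so that $a\le\frac12$. Until $K$ is chosen, the implied constants do not depend on it.

From $\delta\le\eta^3$ we get $p\le\eta^2$ and $\eta J/p\ge J\delta^{-1/3}\ge4J$. Consequently

$$2^n\ge J,\qquad\tfrac1{12}\log_2(c/\delta)\le n\le\log_2(c/\delta),\qquad n\alpha\le\eta .$$

*The constraint set.* Let $\mathcal X$ be the disjoint union of $\mathcal X_1=[n]\times\{\pm1\}$ and $\mathcal X_2=\{\pm1\}^n$. Give each part mass $\frac12$, spread uniformly. Write $\mathbb E_1$ and $\mathbb E_2$ for the uniform averages on the two parts.

Let $v_0=1$ on $\mathcal X_1$ and $v_0=-1$ on $\mathcal X_2$. For $i\in[n]$, let

$$v_i(i',b)=b\,\mathbf 1\{i'=i\}\ \text{ on }\mathcal X_1,\qquad v_i(x)=-\frac an x_i\ \text{ on }\mathcal X_2 .$$

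Each $v_i$ has mean zero and $|v_i|\le1$. Define $2n+2$ groups by

$$\Pr(S=(i,\pm)\mid X=x)=\frac{1\pm v_i(x)}{2n+2},\qquad0\le i\le n.$$

Then $\Pr(\widehat Y=j\mid S=(i,\pm))=\mathbb E[\mathbf h_j(1\pm v_i)]$, so (1) becomes

$$\big|\mathbb E_1[\mathbf h_jv_i]+\mathbb E_2[\mathbf h_jv_i]\big|\le\alpha\,(\mathbb E_1\mathbf h_j+\mathbb E_2\mathbf h_j)\quad\text{for all }i,j. \tag{12}$$

*The models.* Fix distinct $w^1,\dots,w^J\in\{\pm1\}^n$ and a sufficiently small $\zeta>0$. For $\theta\in\{\pm1\}^n$ and $j\le J$, define

$$\mathbf y^\theta_j(i,b)=\frac pJ(1+ab\,\theta_iw^j_i)\ \text{ on }\mathcal X_1,\qquad\mathbf y^\theta_j=\zeta\ \text{ on }\mathcal X_2 .$$

Class $c$ receives the remaining probability. Sums over $j$ below run over $j\le J$.

If $\theta$ and $\theta'$ differ in one coordinate, the two models differ only at two inputs, of total mass $1/(2n)$. At each of them the first $J$ classes contribute $O(pa^2)$ to the squared Hellinger distance, and class $c$ contributes $O(p^2a^2)$. Thus

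$$H^2(\mathbf y^\theta,\mathbf y^{\theta'})=O(pa^2/n). \tag{13}$$

*Step 1: an upper bound on the optimum.* Let $\ell=tp2^n/J\le\eta$. For $j\le J$, define

$$\mathbf g_j=\zeta+t\mathbf y_j^\theta\ \text{ on }\mathcal X_1,\qquad\mathbf g_j(x)=\zeta+\ell\,\mathbf 1\{x_i=\theta_iw^j_i\text{ for all }i\}\ \text{ on }\mathcal X_2,$$

and give class $c$ the remainder. The $w^j$ are distinct, so each $x\in\mathcal X_2$ receives the mass $\ell$ from at most one class.

The constant $\zeta$ does not affect the left side of (12). For $i=0$, the remaining contributions are $\pm tp/J$. For $i\ge1$, they are $\pm tpa\theta_iw^j_i/(Jn)$. So the left side vanishes for $j\le J$, and then also for $j=c$ because $\mathbb Ev_i=0$. Hence $\mathbf g\in\mathcal F$.

In $2D_f(\mathbf g\|\mathbf y^\theta)$, the first $J$ classes contribute $pf(t)+o(1)$ on $\mathcal X_1$ as $\zeta\to0$. On $\mathcal X_2$ they contribute at most $Btp$, because $\zeta f(1+\ell/\zeta)\le B\ell$. Since $f(1+s)=O(s^2)$ near zero, class $c$ contributes $O(p^2+J2^{-n}\ell^2)=O(\eta p)$.

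As $\delta=\eta p$, the output $\mathbf h=T\mathbf y^\theta$ therefore satisfies

$$2D_f(\mathbf h\|\mathbf y^\theta)\le pV+O(\eta p). \tag{14}$$

*Step 2: the output is nearly determined on $\mathcal X_1$.* Put $m_k=\sum_j\mathbb E_k\mathbf h_j$ for $k=1,2$. For every $t_1>1$, convexity gives $f(r)\ge f'(t_1)r-Bt_1$. Choose $t_1$ with $B-f'(t_1)\le\eta p/2$, and then take $\zeta\le\eta p/(2JBt_1)$. Since $m_2\le1$,

$$\sum_j\mathbb E_2[\zeta f(\mathbf h_j/\zeta)]\ge Bm_2-\eta p . \tag{15}$$

All terms of the divergence are nonnegative, so (14) and (15) give $m_2=O(p)$. The constraints (12) with $i=0$ give $|m_1-m_2|\le\alpha(m_1+m_2)$. Hence $m_1=O(p)$ and $|m_1-m_2|=O(\eta p)$.

Now (11) and (15) give

$$2D_f(\mathbf h\|\mathbf y^\theta)\ge pV+\kappa'\sum_j\mathbb E_1\Big(\sqrt{\mathbf h_j}-\sqrt{t\mathbf y_j^\theta}\Big)^2+B(m_2-m_1)-\eta p .$$

By (14), the sum of squares is $O(\eta p)$. The Cauchy–Schwarz inequality then yields

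$$\sum_j\mathbb E_1|\mathbf h_j-t\mathbf y_j^\theta|=O(p\sqrt\eta). \tag{16}$$

*Step 3: the output on $\mathcal X_2$ reveals $\theta$.* Define

$$U_i(\theta)=\sum_jw^j_i\,\mathbb E_2\big[(T\mathbf y^\theta)_j(x)\,x_i\big].$$

Multiply the expression inside the absolute value in (12) by $\theta_iw_i^j$, and sum over $i\in[n]$ and $j\le J$. This gives

$$\frac an\sum_i\theta_iU_i(\theta)\ge\sum_j\mathbb E_1\big[\mathbf h_j(i,b)\,b\,\theta_iw_i^j\big]-n\alpha(m_1+m_2).$$

If $\mathbf h_j$ is replaced by $t\mathbf y_j^\theta$, the sum on the right equals $tpa$. By (16), the right side is therefore at least $tpa-O(p\sqrt\eta)$. Choose $K$ large enough that this is at least $tpa/2$. Then

$$\frac1n\sum_i\theta_iU_i(\theta)\ge\frac{tp}2\quad\text{for every }\theta .$$

*Step 4: two neighboring models have distant outputs.* Average over a uniform $\theta$. Some $i$ satisfies $\mathbb E_\theta[\theta_iU_i(\theta)]\ge tp/2$. Pairing the vertices that differ only in coordinate $i$, we find such a pair with $|U_i(\theta)-U_i(\theta')|\ge tp$. Consequently

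$$\sum_j\mathbb E_2\big|(T\mathbf y^\theta)_j-(T\mathbf y^{\theta'})_j\big|\ge tp .$$

Both outputs have $m_2=O(p)$, so Cauchy–Schwarz gives $H^2(T\mathbf y^\theta,T\mathbf y^{\theta'})=\Omega(p)$. Together with (13),

$$A(T)=\Omega(n/a^2)=\Omega\big(\eta^{-1}\log(c/\delta)\big).\qquad\square$$

### F. Proof of Corollary 1

Sets of the form (1) contain $\mathbf u$. So the lower bounds in (b) and (c) follow from Theorem 4, and necessity in (a) follows from Theorem 2(b). The upper bound in (b) is Theorem 3 with $\rho=\min\{\frac12,\delta/(3M_f)\}$.

Now suppose $f'(\infty)<\infty$. Choose $\eta_1\in(0,\frac12]$ with $(1+\eta_1)^2\le1+\eta$. Define $f_N$ by

$$f_N(1)=f_N'(1)=0,\qquad f_N''(t)=\min\{f''(t),N/t^2\}.$$

Then $f_N\le f$ and $M_{f_N}\le N$. Theorem 3 applies to $f_N$ by the observation at the end of Appendix B.

Fix $t_0\in(0,1)$, and choose $t_1>1$ with $f'(\infty)\le(1+\eta_1)f'(t_1)$. For large $N$ we have $f_N=f$ on $[t_0,t_1]$, and hence $f'\le(1+\eta_1)f_N'$ beyond $t_1$. Thus

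$$f\le(1+\eta_1)f_N\quad\text{on }[t_0,\infty). \tag{17}$$

If $f(0^+)<\infty$, choose $t_0$ with $f(0^+)\le(1+\eta_1)f(t_0)$. Since $f$ and $f_N$ decrease on $[0,1]$, (17) then holds on $[0,\infty)$, with $N$ depending only on $f$ and $\eta$. Theorem 3 for $f_N$, with parameters $\eta_1$ and $\rho=\min\{\frac12,\delta/(5N)\}$, proves the upper bound in (c).

For (a), fix $r\in(0,1)$ and let $\mathcal F_r=(1-r)\mathcal F+r\mathbf u\subset\mathcal F$. Every $\mathbf h\in\mathcal F_r$ satisfies $\mathbf h/\mathbf y\ge r/c$, so we take $t_0=r/c$. Let $T$ be the stabilized $f_N$-projection onto $\mathcal F_r$, with parameters $\eta_1$ and $\rho$. Note that $D_f(\mathbf u\|\mathbf y)\le f(1/c)+f'(\infty)$. Using (17), Theorem 3, and convexity,

$$D_f(T\mathbf y\|\mathbf y)\le(1+\eta)\Big[D_f(\mathcal F\|\mathbf y)+r\big(f(1/c)+f'(\infty)\big)\Big]+5N\rho .$$

Choose $r$, then $N$, and then $\rho$, so that the additive terms total at most $\delta$. These choices do not depend on $\mathcal F$ or $P_X$. Therefore (4) shows that $A_f^*(c,\eta,\delta)<\infty$. □

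### G. Proof of Lemma 1

Let $\Delta(x)=\max_A|r_A(x)-\widehat r_A(x)|$. If $\gamma=0$, the two sets coincide. Otherwise, take $\mathbf g\in\mathcal F$ and put $e_j=\mathbb E[\mathbf g_j\Delta]$, so that $\sum_je_j=\gamma$. Since $\alpha\le1$ and each $\widehat r_A$ has mean one,

$$\big|\mathbb E[(\widehat r_A-\widehat r_{A'})\mathbf g_j]\big|\le\alpha\,\mathbb E[r_{A'}\mathbf g_j]+2e_j\le\alpha\,\mathbb E\big[\widehat r_{A'}(\mathbf g_j+3e_j/\alpha)\big].$$

Adding a constant to $\mathbf g_j$ does not change the left side, and (5) is homogeneous in the classifier. So Definition 2 holds with $\tau=3\gamma/\alpha$ and the constant classifier $\mathbf b_j=e_j/\gamma$. The other direction is symmetric.

Let $\vartheta(x)$ be the total variation distance between the two conditional laws at $x$. Then

$$|r_A(x)-\widehat r_A(x)|\le\frac{\vartheta(x)}\pi+\frac{\mathbb E\vartheta}{\pi^2}.$$

Pinsker's and Jensen's inequalities give $\mathbb E\vartheta\le\sqrt{\varepsilon/2}$. Hence $\gamma\le\sqrt{2\varepsilon}/\pi^2$. □

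### H. Proof of Proposition 1

Let $X$ be uniform on $\{1,2\}$, and let $Y,S\in\{1,2\}$ be independent given $X$. Set

$$\Pr(Y\ne x\mid X=x)=\frac\gamma{64\alpha},\qquad\Pr(S=x\mid X=x)=\frac{1+a}2,$$

with $a=\alpha$ in the true model and $a=\alpha+\gamma$ in the estimate. The functions $r_{\{S=s\}}$ take the values $1\pm a$, so the discrepancy is $\gamma$. Bounding the KL-divergence by the $\chi^2$-divergence gives

$$\varepsilon\le\frac{\gamma^2}{1-(\alpha+\gamma)^2}\le2\gamma^2 .$$

Condition (1) reads $a|\mathbf h_j(1)-\mathbf h_j(2)|\le\alpha(\mathbf h_j(1)+\mathbf h_j(2))$. Under the true model every classifier is feasible. Thus $\kappa_fH^2(T\mathbf y,\mathbf y)\le\delta$, which gives $H(T\mathbf y,\mathbf y)\le\frac18\sqrt{\gamma/\alpha}$.

For $\widehat{\mathbf h}\in\widehat{\mathcal F}$, summing the two conditions gives $\widehat{\mathbf h}_1(1)-\widehat{\mathbf h}_1(2)\le\alpha/(\alpha+\gamma)$. So $\widehat{\mathbf h}$ predicts a class different from $X$ with probability at least

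$$\frac\gamma{2(\alpha+\gamma)}\ge\frac\gamma{4\alpha}.$$

Restricting the Hellinger integral to this event and applying the triangle inequality in $L^2$ gives $H(\widehat{\mathbf h},\mathbf y)\ge(\frac12-\frac18)\sqrt{\gamma/\alpha}$. Hence $H(T\mathbf y,\widehat{\mathbf h})\ge\frac14\sqrt{\gamma/\alpha}$. □
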